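# A Lifted Spectral Framework for Phase Retrieval of Low-Rank Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a $d\times d$ image of rank $r$ from the magnitudes of $m$ Gaussian measurements. About $rd$ measurements determine the image, and non-convex methods find it from a good starting point. However, the known efficient ways of computing such a point need $m\gtrsim d^2$, as if the rank were full.**

**We determine how this gap closes with computation. For every $\ell\le rd$, a lifted spectral method followed by projected gradient steps recovers the image in time $d^{O(\ell)}$ from $O(d^2/(1+\ell/r^2))$ measurements. An extra factor $O(\log 2r)$ appears only when $\ell>d/\log 2r$. For bounded rank, any constant fraction of $d^2$ therefore suffices in polynomial time. We prove lower bounds of the same order for tests of degree $2\ell$ and for algorithms making $e^{\ell}$ statistical queries. The method extends to every algebraic signal model, with a sample size governed by its Hilbert function. For detection, it attains the low-degree threshold of every compact signal set, up to logarithms.**

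***Index Terms*—Phase retrieval, low-rank matrices, spectral initialization, computational-statistical gap**

## I. Introduction

We consider the problem of recovering an image from phaseless measurements:

$$b_i=\langle a_i,x^\natural\rangle^2,\quad i=1,\dots,m,\qquad x^\natural\in\mathbb R^{d\times d},\quad \operatorname{rank}(x^\natural)\le r, \tag{I.1}$$

where the $a_i$ have independent standard Gaussian entries. The usual non-convex approach, Wirtinger flow [2], treats the image as a vector of length $d^2$ and ignores its rank.

Hsieh et al. [1] asked whether structure in this vector, such as low-rankness of the image, can be exploited. They proposed a nuclear-norm gradient method with rank-one updates and reported better ptychographic reconstructions. Their guarantees require a starting point near the solution, a condition which they note cannot be checked. Projected methods converge with nearly $O(rd)$ measurements under a similar condition [3].

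The difficulty thus lies in the initialization. Does low rank reduce the number of measurements for an algorithm that starts with no side information? If so, what does the reduction cost?

We show that both answers are governed by

$$m_\ell\triangleq\frac{d^2}{1+\ell/r^2},\qquad 1\le \ell\le rd, \tag{I.2}$$

which decreases from about $d^2$ to about $rd$. Our results are as follows.

- **Recovery.** In time $d^{O(\ell)}$, any given image of rank at most $r$ is recovered from $O(m_\ell)$ measurements, up to a factor $\log 2r$ for the largest $\ell$ (Theorem 3). Hence $\varepsilon d^2$ measurements suffice in time $d^{O(r^2/\varepsilon)}$ for fixed $r$ and $\varepsilon$. Without structure, even weak recovery is impossible below $d^2/2$ [5].
- **Lower bounds.** Below a constant multiple of $m_\ell$, tests of degree $2\ell$ fail. For noisy data, so do algorithms making $e^\ell$ statistical queries (Theorem 4).
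- **Other structures.** If the forms of each degree up to $\ell$ span a space of dimension at most $H$ on the signal set, then about $H^{1/\ell}\log(\ell H)$ measurements give an accurate estimate (Theorem 2). For an arbitrary compact signal set, our method detects the signal whenever the low-degree obstruction is absent, at a polylogarithmic cost in samples (Theorem 5).

The main idea is to replace the non-convex constraint on the image by a *linear* constraint on a wider matrix factor.

**Related work:** Lee et al. [4] solve (I.1) by convex programming, given an anchor correlated with $x^\natural$. They construct the anchor for rank-one measurement matrices. For Gaussian ones, their general result refines a rough anchor. The spectral methods of [5], [6] need no anchor, but do not use the rank. We know of no earlier polynomial-time guarantee for (I.1), without side information, below $d^2/2$ measurements. The model of [7], which measures each column separately, is a different problem.

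Time-sample trade-offs are known for tensor PCA [8], [9], where [10] removes a logarithmic loss, and for sparse PCA [11]. For $r=1$, our first lifting is the symmetric extension of [12], which Lancien [13] analyzed on random states at a fixed level. Linearization through minors or tensor powers is used for *linear* measurements in [14], [15]. Our reweighting in Theorem 2 is in the spirit of [16]. Our noise bound adapts the moment comparisons of Haagerup and Thorbjørnsen [17] and Buchholz [18].

The lower bounds use the low-degree framework [19], its form for single-index models [20], and the tensor-power argument of [21]. The local refinement is standard [3] and is included for completeness.

## II. Background

### A. Notations

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. The map $P_r$ returns a best rank-$r$ approximation. For an operator $W$ on $\mathcal E\otimes\mathbb R^N$, the partial trace over the last factor is

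$$\operatorname{Tr}_2W=\sum_{k}(I\otimes e_k^\top)W(I\otimes e_k).$$

It preserves the semidefinite order. The letters $C,c$ denote positive absolute constants, which may change between lines. Running times count arithmetic operations, with eigendecompositions at cubic cost.

### B. Measurement model

We allow signals $x^\natural\in\mathbb R^{p\times N}$, normalized so that $\|x^\natural\|_F=1$. Let $z_i=\langle a_i,x^\natural\rangle$. Each $b_i$ is drawn independently from a fixed channel applied to $|z_i|$. We fix a function $t$ such that

$$|t|\le1,\qquad \mathbb E\,t(b_i)=0,\qquad \theta\triangleq\mathbb E\,t(b_i)z_i^2>0. \tag{II.1}$$

For $b_i=z_i^2+w_i$ with independent noise $w_i$, one may take $t(b)=(\tanh b-\mathbb E\tanh b_i)/2$. In the noiseless case, $\theta$ is an absolute constant.

### C. Liftings

Let $\tau\ge1$. A *$\tau$-lifting* is a family of matrices $B_1,\dots,B_N\in\mathbb R^{h\times n}$ with

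$$\sum_kB_k^\top B_k\preceq I_n,\qquad \sum_kB_kB_k^\top\preceq\tau I_h. \tag{II.2}$$

For $x\in\mathbb R^{p\times N}$, put

$$B(x)=\sum_{j,k}x_{jk}\,e_j^\top\otimes B_k\in\mathbb R^{h\times pn}.$$

By Cauchy–Schwarz, $\|B(x)\|\le\|x\|_F$. We call $\|B(x)\|^2$ the *gain* at $x$. A direct sum of $\tau$-liftings is a $\tau$-lifting, and its gain is the largest of their gains.

Subspaces give examples. Let $\mathcal L\subseteq\mathcal E\otimes\mathbb R^N$ have orthogonal projector $\Pi$, and let $B_k$ be the restriction of $I\otimes e_k^\top$ to $\mathcal L$. Writing $x_j$ for the rows of $x$, we have

$$\sum_kB_k^\top B_k=I,\qquad\sum_kB_kB_k^\top=\operatorname{Tr}_2\Pi,\qquad \|B(x)^\top\psi\|^2=\sum_j\|\Pi(\psi\otimes x_j)\|^2. \tag{II.3}$$

### D. Review of the spectral method

The classical initialization [2], [5], [6] is the top eigenvector of

$$M=\frac1m\sum_it(b_i)\operatorname{vec}(a_i)\operatorname{vec}(a_i)^\top. \tag{II.4}$$

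It corresponds to $B_k=e_k^\top$, which has $\tau=N$ and gain one at every unit signal. We seek liftings with much smaller $\tau$ whose gain stays near one on the structured signals.

## III. Lifted Spectral Methods

Consider first a rank-one image $x=uv^\top$ with $\|v\|=1$. The factors $\operatorname{vec}(x)$ and $U=\operatorname{vec}(x)v^\top$ have the same product $UU^\top$. The second factor is the tensor $u\otimes v\otimes v$, which is symmetric in its last two indices.

This symmetry is a linear constraint, and it roughly halves the number of unknowns per column of $U$. Appending more copies of $v$ reduces that number further. We show that the sample size falls in the same proportion.

### A. Recovery Guarantee for a General Lifting

Algorithm 1 maximizes $\langle M,UU^\top\rangle$ over a linearly parametrized family of wide factors $U$.

> **Algorithm 1** Lifted Spectral Method
>
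> **Input:** data $(a_i,b_i)_{i\le m}$, a lifting $B$.
>
> 1. Form $T=\frac1m\sum_it(b_i)B(a_i)^\top B(a_i)$.
> 2. Compute a unit eigenvector $\xi$ for the largest eigenvalue of $T$.
> 3. Define $U\in\mathbb R^{pN\times h}$ by $U^\top\operatorname{vec}(x)=B(x)\xi$ for all $x$.
>
> **Return:** the top left singular vector $\hat x$ of $U$, reshaped to $p\times N$.

**Theorem 1.** *Let $B$ be a $\tau$-lifting, and let $q\ge p+\log n$ be an integer. With probability at least $1-e^{-q}$,*

$$\big\|T-\theta B(x^\natural)^\top B(x^\natural)\big\|\le C\Big(\sqrt{\frac{\tau q}{m}}+\frac{\tau q}{m}\Big). \tag{III.1}$$

*Let $\varepsilon\in(0,1)$. If the gain at $x^\natural$ is at least $1-\varepsilon$ and $m\ge C\tau q/(\theta\varepsilon)^2$, then on this event $\langle\hat x,x^\natural\rangle^2\ge1-4\varepsilon$.*

*Proof.* See Section A of the supplementary material. □

**Remark 1.** The term $\log n$ is added to $p$, whereas the usual matrix Bernstein inequality would multiply the two. That loss would erase the polynomial-time improvement over $d^2$.

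### B. Lifting Low-Rank Images through Tensor Products

Let $p=N=d$ and fix an integer $s\ge0$. For $V=(v_1,\dots,v_r)\in\mathbb R^{d\times r}$, define

$$\psi(V)=(v_1\wedge\dots\wedge v_r)^{\otimes s}\in(\mathbb R^d)^{\otimes rs},$$

where $\wedge$ is the antisymmetrized tensor product. Let

$$\mathcal E=\operatorname{span}\{\psi(V)\},\qquad \mathcal L=\operatorname{span}\{\psi(V)\otimes v_i\}, \tag{III.2}$$

with spans taken over all $V$ and all $i\le r$.

**Lemma 1.** *The subspace (III.2) defines a lifting with*

$$\tau=\frac{r(d+s)}{r+s},$$

*whose gain is one at every unit image of rank at most $r$.*

*Proof.* See Section B of the supplementary material. □

### C. Lifting an Arbitrary Algebraic Structure

Lemma 1 relies on symmetry. The next result needs only a dimension count. Let $p=1$, let $K$ be any nonempty set of unit vectors in $\mathbb R^N$, and put

$$\mathcal V_j=\operatorname{span}\{x^{\otimes j}:x\in K\}.$$

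The map $j\mapsto\dim\mathcal V_j$ is the Hilbert function of $K$.

**Theorem 2.** *Suppose that $\dim\mathcal V_j\le H$ for all $j\le\ell$, and let $\varepsilon\in(0,1)$. There is a lifting with $\tau=H^{1/\ell}/\varepsilon$ and $n\le\ell H$ whose gain is at least $1-\varepsilon$ on all of $K$. It can be computed from a basis of $\mathcal V_\ell$ in time $N^{O(\ell)}$.*

*Consequently, for each $x^\natural\in K$ and each integer $q\ge\log(e\ell H)$, Algorithm 1 achieves $\langle\hat x,x^\natural\rangle^2\ge1-4\varepsilon$ with probability at least $1-e^{-q}$, provided that*

$$m\ge C\theta^{-2}\varepsilon^{-3}H^{1/\ell}q. \tag{III.3}$$

*Proof.* See Section C of the supplementary material. □

For example, let $K$ lie in the image of a homogeneous polynomial map of fixed degree $g$ in $k$ parameters. This covers CP, Tucker and tensor-train models of fixed order. Counting monomials allows $H=\binom{k+g\ell}{k}$. For $\ell\le k$ and fixed $\theta,\varepsilon$, the sample size is

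$$O\big(\ell\,(k/\ell)^g\log(2k/\ell)\big),$$

which reaches $O(k)$ at $\ell=k$. No projection onto $K$ is needed.

### D. Exact Recovery of Low-Rank Images

> **Algorithm 2** Lifted Initialization and Projected Descent for (I.1)
>
> **Input:** data $(a_i,b_i)_{i\le m}$, rank $r$, a lifting $B$.
>
> Run Algorithm 1 and set $x_0=P_r(\hat x)$.
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad x_{k+1}=P_r\Big(x_k-\frac1m\sum_i\big(\langle a_i,x_k\rangle-\sqrt{b_i}\,\operatorname{sign}\langle a_i,x_k\rangle\big)a_i\Big)$
>
> **end for**

**Theorem 3.** *Let $1\le r\le d$ and $1\le\ell\le rd$. Set $\Lambda=1$ if $\ell\log(2r)\le d$. Otherwise set $\Lambda=\log(2erd/\ell)$, which is $O(\log 2r)$.*

*There is a lifting, depending only on $(d,r,\ell)$, with the following property. For each unit image $x^\natural$ of rank at most $r$, if*

$$m\ge C\Lambda\,\frac{d^2}{1+\ell/r^2}, \tag{III.4}$$

*then with probability at least $1-Ce^{-d}$, Algorithm 2 satisfies*

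$$\min_\pm\|x_k\pm x^\natural\|_F\le2^{-k}\qquad\text{for all }k\ge0.$$

*Constructing the lifting and computing $x_0$ take time $m\,d^{O(\ell)}$. Each further step takes time $O(md^2+d^3)$.*

*Proof.* See Section D of the supplementary material. □

## IV. Lower Bounds for Low-Rank Images

Draw $x^\natural$ from a prior, and let $\mathbb P$ be the law of the data. Let $\mathbb Q$ be the law under which the $a_i$ and $b_i$ keep their marginals but are independent. An estimator with constant correlation would distinguish $\mathbb P$ from $\mathbb Q$ using a few fresh samples, so testing is no harder than recovery. We consider two standard models of computation.

**Low-degree tests.** Let $F$ range over polynomials of degree at most $D$ in $(a_i)$ whose coefficients are arbitrary square-integrable functions of $(b_i)$. Define

$$\operatorname{Adv}_D=\sup\{\mathbb E_{\mathbb P}F:\ \mathbb E_{\mathbb Q}F^2=1\}.$$

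If $\operatorname{Adv}_D$ is bounded, no such $F$ separates the two laws by a growing number of standard deviations. Degree $D$ is the usual proxy for time $\exp(\tilde\Theta(D))$ [19].

**Statistical queries.** An $(m,\ell)$-query algorithm adaptively chooses at most $e^\ell$ functions $\phi(a,b)\in[-1,1]$. For each, it receives the mean under $x^\natural$ with an adversarial error of at most $\sqrt{\ell/m}$. This is the order of accuracy with which $m$ samples estimate $e^\ell$ fixed means.

Let $\chi^2$ be the chi-square divergence of the law of $(z_i,b_i)$ from the product of its marginals. It is finite for finitely quantized intensities, and for Gaussian noise added before the modulus.

**Theorem 4.** *Let $x^\natural=V_1V_2^\top/\sqrt r$, where $V_1,V_2$ are independent uniformly random orthonormal $r$-frames in $\mathbb R^d$. Put $\kappa=(1+\frac{r+1}{d})^2\le9$.*

*(a) For every channel, including the noiseless one,*

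$$\beta\triangleq\frac{2\kappa(m+\ell)}{m_\ell}<1\quad\Longrightarrow\quad\operatorname{Adv}_{2\ell}^2\le\frac1{1-\beta}.$$

*(b) If $m\le m_\ell/(300\chi^2)$, there are valid answers under which the unit output $\hat x$ of any $(m,\ell)$-query algorithm satisfies $\langle\hat x,x^\natural\rangle^2\le1/d$ with probability at least $1-e^{-\ell}-1/d$.*

*Proof.* See Section E of the supplementary material. □

Part (a) applies whenever $\ell\le c\,rd$ and $m\le c\,m_\ell$. It therefore matches (III.4) up to the factor $C\Lambda$.

If $\sqrt{\log d}\ll r\ll d$, part (a) excludes tests of degree $O(\log d)$ at $m=(\frac12-\varepsilon)d^2$. The method of [5] achieves weak recovery above $d^2/2$ without using the rank. In this regime, low rank does not even improve the leading constant for such tests.

**Remark 2.** The nuclear and spectral #-operators of [1] only post-process a gradient. Part (b) thus covers non-Euclidean descent in every norm, when clipped gradients are read through the query oracle. It makes no claim about exact empirical gradients or about Fourier measurements.

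## V. Detection for Arbitrary Structures

For detection, the agreement between Theorems 3 and 4 extends to every signal set, including sparse and non-algebraic ones.

**Theorem 5.** *Let $K$ be a nonempty compact set of unit vectors in $\mathbb R^N$, $N\ge2$, and let $1\le\ell\le m$. At least one of the following holds.*

*(i) Some prior on $K$ has $\operatorname{Adv}_{2\ell}^2\le2$ with $m$ samples.*

*(ii) There are $N^{O(\ell)}$ liftings, each of size $N^{O(\ell)}$, such that thresholding the norms of their matrices $T$ distinguishes each $x^\natural\in K$ from $\mathbb Q$. The test uses*

$$m'=\big\lceil C\theta^{-2}\,m\log^4(em)\log N\big\rceil$$

*samples, and both error probabilities are at most $1/N$.*

*Proof.* See Section F of the supplementary material. □

The liftings in (ii) depend only on $(K,m,\ell)$. Unlike in Theorems 2 and 3, we do not bound the time needed to construct them.

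## VI. Conclusion

Low rank can be exploited in Gaussian phase retrieval with no assumption on the initialization. Dividing the sample size by a factor $L$, down to order $rd$, costs time $\exp(\tilde O(r^2L))$. In the low-degree and statistical-query models, this exponent is necessary up to logarithms.

The lower bounds concern these two models and are not unconditional hardness results. We have not optimized constants or run experiments. It remains open to remove the factor $\Lambda$, to find the exact threshold of each lifting, and to treat ptychographic measurements.

## Supplementary Material

### A. Proof of Theorem 1

**The mean.** Write $a_i=z_ix^\natural+a_i^\perp$, where $a_i^\perp$ is centered and independent of $(z_i,b_i)$. By (II.1),

$$\mathbb ET=\theta B(x^\natural)^\top B(x^\natural).$$

Under $\mathbb Q$ we have $\mathbb ET=0$. The deviation bound below holds under both laws.

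**Symmetrization.** Let $\epsilon_i$ be independent uniform signs, and set

$$S=\sum_i\epsilon_iB(a_i)^\top B(a_i)=\sum_i\epsilon_i\sum_{j,k,j',k'}(a_i)_{jk}(a_i)_{j'k'}\;e_je_{j'}^\top\otimes B_k^\top B_{k'}.$$

Symmetrize, then apply the contraction principle conditionally on the data, using $|t|\le1$. This gives

$$\big(\mathbb E\|T-\mathbb ET\|^{2q}\big)^{1/2q}\le\frac2m\big(\mathbb E\operatorname{Tr}S^{2q}\big)^{1/2q}. \tag{A.1}$$

**Expansion.** The product $S^{2q}$ has $2q$ blocks, each containing two Gaussian letters. Wick's formula sums over pairings $\pi$ of the $4q$ letters. Paired letters share their sample, row and column indices.

Join two blocks if they contain paired letters. Let $c_\pi$ be the number of connected components, and $o_\pi$ the number with an odd count of blocks. The number $o_\pi$ is even, and the sample index is constant on each component. Hence

$$\mathbb E\operatorname{Tr}S^{2q}=\sum_\pi m^{c_\pi-o_\pi}\;\mathbb E\Big(\sum_{i\le m}\epsilon_i\Big)^{o_\pi}\,w_\pi\operatorname{Tr}W_\pi. \tag{A.2}$$

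Here $w_\pi\ge0$ counts the admissible row indices and depends only on $\pi$ and $p$. The matrix $W_\pi$ is

$$W_\pi=\sum B_{k_1}^\top B_{k_2}\cdots B_{k_{4q-1}}^\top B_{k_{4q}},$$

summed over column indices that agree on each pair.

**Bounding $W_\pi$.** Give each pair its own auxiliary copy of $\mathbb R^N$. Denote a letter by $A_k\in\{B_k,B_k^\top\}$, and make the following replacements.

- If it is the left member of its pair, replace it by $\sum_kA_k\otimes e_k^\top$, which has norm $\|\sum_kA_kA_k^\top\|^{1/2}$.
- If it is the right member, replace it by $\sum_kA_k\otimes e_k$, which has norm $\|\sum_kA_k^\top A_k\|^{1/2}$.

Each replacement acts as the identity on the auxiliary spaces of the pairs that straddle it. The product of these $4q$ operators is $W_\pi$.

By (II.2), every factor has norm at most $\sqrt\tau$. In each component, the leftmost letter is a left member of type $B_k^\top$, and the rightmost letter is a right member of type $B_k$. These two factors have norm at most one. Therefore

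$$|\operatorname{Tr}W_\pi|\le n\,\tau^{2q-c_\pi}. \tag{A.3}$$

**Comparison.** Round $\tau$ up to an integer, and let $\bar m=\lceil m/\tau\rceil$. Split the $m$ signs into $\tau$ groups of size at most $\bar m$. Minkowski's inequality gives

$$m^{c_\pi-o_\pi}\,\mathbb E\Big(\sum_{i\le m}\epsilon_i\Big)^{o_\pi}\le\tau^{c_\pi}\,\bar m^{c_\pi-o_\pi}\,\mathbb E\Big(\sum_{i\le\bar m}\epsilon_i\Big)^{o_\pi}.$$

Let $S_0=\sum_{i\le\bar m}\epsilon_ig_ig_i^\top$, with independent standard Gaussian vectors $g_i\in\mathbb R^p$. Formula (A.2) also holds for $S_0$, with $\bar m$ samples and $W_\pi=1$. Comparing the two sums term by term yields

$$\mathbb E\operatorname{Tr}S^{2q}\le n\,\tau^{2q}\,\mathbb E\operatorname{Tr}S_0^{2q}\le np\,\tau^{2q}\,\mathbb E\|S_0\|^{2q}. \tag{A.4}$$

The scalar Bernstein inequality on a $1/4$-net of the sphere [22] shows that

$$\|S_0\|\le C\big(\sqrt{\bar m(p+u)}+p+u\big)$$

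with probability at least $1-2e^{-u}$. Since $q\ge p$, integration gives $(\mathbb E\|S_0\|^{2q})^{1/2q}\le C(\sqrt{\bar mq}+q)$.

We also have $np\le e^q$ and $\bar m\le m/\tau+1$. Inserting (A.4) into (A.1) and applying Markov's inequality proves (III.1).

**Rounding.** For the stated $m$, the right side of (III.1) is at most $\theta\varepsilon/2$. Thus $\|B(x^\natural)\xi\|^2\ge1-2\varepsilon$.

Write $\xi=(\xi_1,\dots,\xi_p)$ with $\xi_j\in\mathbb R^n$. Then

$$\operatorname{Tr}UU^\top=\sum_{j,k}\|B_k\xi_j\|^2\le1.$$

The quadratic form of $UU^\top$ at $x^\natural$ is at least $1-2\varepsilon$, so its second eigenvalue is at most $2\varepsilon$. It follows that $1-2\varepsilon\le\langle\hat x,x^\natural\rangle^2+2\varepsilon$. □

### B. Proof of Lemma 1

On $(\mathbb R^d)^{\otimes(rs+1)}$, let $J$ be the sum of the $rs$ operators that swap the last factor with one of the others. This is a Jucys–Murphy operator. Let $\partial_i\psi[z]$ be the derivative of $\psi(V)$ when $v_i$ moves in the direction $z$.

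Expanding $\psi(V)$ into tensor products of the $v_i$ gives

$$J(\psi(V)\otimes z)=\sum_{i=1}^r\partial_i\psi[z]\otimes v_i.$$

The wedge product is multilinear and alternating, so $\partial_i\psi[v_j]=s\,\delta_{ij}\psi(V)$. Hence $J=sI$ on $\mathcal L$.

For any $z$, the vector $\partial_i\psi[z]\otimes v_i+\psi(V)\otimes z$ is a derivative of $\psi(V)\otimes v_i$, so it lies in $\mathcal L$. Summing over $i$ shows that $J+rI$ maps $\mathcal E\otimes\mathbb R^d$ into $\mathcal L$. Since $J$ is symmetric, the orthogonal projector of $\mathcal E\otimes\mathbb R^d$ onto $\mathcal L$ is

$$\Pi=\frac{J+rI}{r+s}.$$

Each swap has partial trace $I$. Therefore $\operatorname{Tr}_2\Pi=\frac{rs+rd}{r+s}I$.

Finally, let $V$ be an orthonormal $r$-frame whose span contains the rows $x_j$ of $x$. Then $\psi(V)\ne0$ and $\psi(V)\otimes x_j\in\mathcal L$ for every $j$. By (II.3), the gain is $\|x\|_F^2=1$. □

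### C. Proof of Theorem 2

**Weights.** Let $R_\ell$ be the orthogonal projector onto $\mathcal V_\ell$, and define $R_{j-1}=\operatorname{Tr}_2R_j$. Then $R_0=\dim\mathcal V_\ell\le H$.

The range of $R_j$ is $\mathcal V_j$. To see this, choose finitely many $y_i\in K$ whose $j$-th tensor powers span $\mathcal V_j$ for every $j\le\ell$. The operator $R_\ell$ lies between two positive multiples of $\sum_i(y_iy_i^\top)^{\otimes\ell}$, and partial traces preserve these inequalities. Below, $R_j$ is inverted on $\mathcal V_j$.

**The lifting.** On $\mathcal V_{j-1}\otimes\mathbb R^N$, which contains $\mathcal V_j$, set

$$G_j=(R_{j-1}^{-1/2}\otimes I)R_j^{1/2},\qquad F_j=G_jG_j^\top.$$

Then $\operatorname{Tr}_2F_j=I$. Let $\Pi_j$ be the spectral projector of $F_j$ for the eigenvalues at least $1/\tau$. It has rank at most $H$. Moreover $\Pi_j\preceq\tau F_j$, so $\operatorname{Tr}_2\Pi_j\preceq\tau I$.

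By (II.3), each $\Pi_j$ defines a $\tau$-lifting. We take their direct sum over $1\le j\le\ell$. Every step is linear algebra in dimension $N^{O(\ell)}$.

**The gain.** Fix $x\in K$, and let $k_j=\|R_j^{-1/2}x^{\otimes j}\|^2$. Since $k_\ell=1$ and $k_0\ge1/H$, some $j$ satisfies $k_j/k_{j-1}\le H^{1/\ell}$. For this $j$, put

$$\psi=\frac{R_{j-1}^{-1/2}x^{\otimes(j-1)}}{\sqrt{k_{j-1}}},\qquad u=\frac{R_j^{-1/2}x^{\otimes j}}{\sqrt{k_{j-1}}}.$$

Then $\|\psi\|=1$, $\psi\otimes x=G_ju$, and $\|u\|^2\le H^{1/\ell}$. The definition of $\Pi_j$ gives $\|(I-\Pi_j)G_j\|^2\le1/\tau$. Hence

$$\|(I-\Pi_j)(\psi\otimes x)\|^2\le H^{1/\ell}/\tau=\varepsilon.$$

By (II.3), the gain at $x$ is at least $1-\varepsilon$. The sample bound follows from Theorem 1 with $p=1$. □

### D. Proof of Theorem 3

**Initialization.** Let $\varepsilon$ be a small absolute constant, fixed below. We exhibit a lifting with gain at least $1-\varepsilon$ and an admissible $q\ge d$ such that $\tau q\le C\Lambda m_\ell$.

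We use two facts. The values of a polynomial map span the same space as its coefficients. Also, for $\ell\le rd$,

$$\binom{rd+\ell}{\ell}\le(2erd/\ell)^\ell.$$

*Case 1: $\ell\le r^2$.* Use Lemma 1 with $s=0$, and take $q=2d$. Then $\tau q=2d^2\le4m_\ell$.

*Case 2: $\ell>r^2$ and $\ell\log(2r)\le d$.* Use Lemma 1 with $s=\lfloor\ell/r\rfloor\le d$. Since $r+s\ge(r+\ell/r)/2$, we have $\tau d\le4m_\ell$. The map $\psi$ has degree at most $\ell$ in $rd$ variables, so

$$\log\dim\mathcal E\le\ell\log(2r)+\ell\log(ed/\ell)\le2d.$$

Thus $\log n\le3d$, and $q=4d$ is admissible.

*Case 3: $\ell>r^2$ and $\ell\log(2r)>d$.* Vectorize the image and use Theorem 2. The map $(V_1,V_2)\mapsto\operatorname{vec}(V_1V_2^\top)^{\otimes j}$ has degree $j$ in each group of $rd$ variables. We may therefore take $H=(2erd/\ell)^{2\ell}$ and $q=\lceil4\ell\Lambda\rceil$. This gives

$$\tau q\le C\Lambda r^2d^2/\ell\le2C\Lambda m_\ell.$$

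Here $q\ge d$, because either $\ell\ge d$ or $\Lambda\ge\log(2r)$.

In all three cases, the coefficient tensors give the required bases in time $d^{O(\ell)}$. By Theorem 1, with probability at least $1-e^{-d}$ and after a choice of sign for $x^\natural$,

$$\|x_0-x^\natural\|_F\le2\|\hat x-x^\natural\|_F\le2\sqrt{8\varepsilon}.$$

**Local convergence.** Let $\mathcal A(Z)=m^{-1/2}(\langle a_i,Z\rangle)_{i\le m}$, and let $\delta$ be a small absolute constant. Since $m_\ell\ge rd/2$, the following statements hold together with probability at least $1-Ce^{-cm}$.

1. We have $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ whenever $\operatorname{rank}Z\le4r$.
2. We have $\|\mathcal A(Z)_I\|\le\|Z\|_F/20$ whenever $\operatorname{rank}Z\le2r$ and $|I|\le2\delta m$.
3. At most $\delta m$ indices satisfy $|z_i|\le\delta$.

The first is the Gaussian restricted isometry property, valid for $m\ge C_\delta rd$ [23]. The third is a Chernoff bound.

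For the second, fix $I$. By Gordon's inequality, the supremum of $\sqrt m\|\mathcal A(Z)_I\|$ over unit $Z$ of rank at most $2r$ has mean at most $\sqrt{|I|}+2\sqrt{2rd}$. It is a 1-Lipschitz function of the Gaussian entries. Gaussian concentration and a union bound over at most $\exp(2\delta m\log(e/2\delta))$ sets give the claim.

Suppose that $E=x_k-x^\natural$ satisfies $\|E\|_F\le\delta^{3/2}/2$. Let $I$ be the set of indices where $\langle a_i,x_k\rangle$ and $z_i$ have different signs. For $i\in I$ we have $|z_i|\le|\langle a_i,E\rangle|$. Statements 1 and 3 give

$$|I|\le\delta m+2m\|E\|_F^2/\delta^2\le2\delta m.$$

The vector $w$ with entries $m^{-1/2}(|z_i|\operatorname{sign}\langle a_i,x_k\rangle-z_i)$ is supported on $I$, and $|w_i|\le2|\mathcal A(E)_i|$. Statement 2 gives $\|w\|\le\|E\|_F/10$.

The update is $x_{k+1}=P_r(x^\natural+Y)$, where $Y=(\mathrm{Id}-\mathcal A^*\mathcal A)E+\mathcal A^*w$. Put $E'=x_{k+1}-x^\natural$. Optimality of the projection gives $\|E'\|_F^2\le2\langle Y,E'\rangle$. By statement 1 and polarization,

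$$\|E'\|_F\le2\Big(\delta+\frac{\sqrt{1+\delta}}{10}\Big)\|E\|_F\le\frac12\|E\|_F.$$

Choose $\varepsilon$ with $2\sqrt{8\varepsilon}\le\delta^{3/2}/2$, and conclude by induction. The three statements do not involve the iterates, so both stages may use the same samples. □

### E. Proof of Theorem 4

**Overlap moments.** Let $\rho=\langle x,x'\rangle$ for two independent draws from the prior. Extend the definition (I.2) to all positive integers. We claim that

$$\mathbb E\rho^{2j}\le(2j-1)!!\,(\kappa/m_j)^j. \tag{E.1}$$

A standard Gaussian $d\times r$ matrix has a polar decomposition $\Gamma=VP$, where $V$ is a uniform frame independent of $P$, and $\mathbb EP=\gamma I$. A uniformly chosen singular value $\sigma$ of $\Gamma$ satisfies

$$\mathbb E\sigma=\gamma,\qquad\mathbb E\sigma^2=d,\qquad\mathbb E\sigma^4=d(d+r+1).$$

Hölder's inequality gives $\gamma^2\ge d^2/(d+r+1)$, that is, $\gamma^{-4}\le\kappa/d^2$.

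For two independent such matrices, $\mathbb E[\Gamma_1\Gamma_2^\top\mid V_1,V_2]=\gamma^2V_1V_2^\top$. Condition on $x'$ and apply Jensen's inequality. With independent standard Gaussian $r\times r$ matrices $G,G'$, we obtain

$$\mathbb E\rho^{2j}\le\frac{\mathbb E\langle G,G'\rangle^{2j}}{(\gamma^2r)^{2j}}=\frac{(2j-1)!!}{\gamma^{4j}}\prod_{i=0}^{j-1}\Big(1+\frac{2i}{r^2}\Big).$$

By the AM–GM inequality, the product is at most $(1+j/r^2)^j$. This proves (E.1).

**Part (a).** Let $h_k$ and $h_\alpha$ denote the orthonormal Hermite polynomials in one and several variables. Put $\lambda_k=\mathbb E\big(\mathbb E[h_k(z)\mid b]\big)^2$. Then $\lambda_0=1$ and $0\le\lambda_k\le1$. Also $\lambda_k=0$ for odd $k$, since the channel depends only on $|z|$.

For $|\alpha|=k$ and a fixed unit signal $x$,

$$\mathbb E[h_\alpha(a)\mid\langle a,x\rangle=z]=\sqrt{k!/\alpha!}\;x^\alpha h_k(z).$$

The multinomial theorem then gives, for a single sample,

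$$\sum_{|\alpha|=k}\mathbb E_b\big(\mathbb E_x[h_\alpha\mid b]\;\mathbb E_{x'}[h_\alpha\mid b]\big)=\lambda_k\rho^k. \tag{E.2}$$

The law of $(b_i)$ does not depend on the signal. Expand $F$ in the Hermite basis, apply Cauchy–Schwarz, and use (E.2) in each sample. For any prior on unit signals, this yields

$$\operatorname{Adv}_{2\ell}^2\le\sum_{k_1+\dots+k_m\le2\ell}\Big(\prod_i\lambda_{k_i}\Big)\mathbb E\rho^{k_1+\dots+k_m}\le\sum_{j=0}^{\ell}\binom{m+j-1}{j}\mathbb E\rho^{2j}. \tag{E.3}$$

By (E.1) and $(2j-1)!!\le2^jj!$, the $j$-th term is at most $\beta^j$. Summing proves (a).

**Part (b).** Let $L_x$ be the single-sample likelihood ratio against $\mathbb Q$. By (E.2),

$$\langle L_x-1,L_{x'}-1\rangle_{\mathbb Q}=\sum_{k\ge2}\lambda_k\rho^k\in[0,\chi^2\rho^2].$$

For a query $\phi$, let $\Delta(x)=\langle L_x-1,\phi\rangle_{\mathbb Q}$ be the shift in its mean. Cauchy–Schwarz in the $2\ell$-th tensor power gives

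$$\mathbb E\Delta^{2\ell}=\big\langle\mathbb E(L_x-1)^{\otimes2\ell},\phi^{\otimes2\ell}\big\rangle\le(\chi^2)^{\ell}(\mathbb E\rho^{4\ell})^{1/2}\le\Big(\frac{36\chi^2\ell}{m_\ell}\Big)^\ell.$$

The last step uses (E.1), $(4\ell-1)!!\le(2\ell)^{2\ell}$ and $m_{2\ell}\ge m_\ell/2$. By Markov's inequality, $|\Delta|>\sqrt{\ell/m}$ has probability at most $e^{-2\ell}$.

Let the oracle return the mean under $\mathbb Q$ whenever that answer is valid, and the true mean otherwise. Fix the internal randomness of the algorithm. The answers under $\mathbb Q$ determine at most $e^\ell$ queries and an output $\hat x$, none of which depends on the signal.

With probability at least $1-e^{-\ell}$, all these answers are valid. The prior is isotropic, so $\mathbb E\langle\hat x,x^\natural\rangle^2=d^{-2}$ for this fixed output. Markov's inequality completes the proof. □

### F. Proof of Theorem 5

**An extremal prior.** For $1\le j\le\ell$, let $c_j=\binom{m+j-1}{j}\le(2em/j)^j$. For a prior $\mu$ on $K$, put $R_j=\int(xx^\top)^{\otimes j}d\mu$, and define

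$$e(\mu)=\sum_{j=1}^\ell c_j\,\mathbb E\rho^{2j}=\sum_{j=1}^\ell c_j\|R_j\|_F^2.$$

By compactness, $e$ has a minimizer $\mu$. If $e(\mu)\le1$, then (E.3) gives (i). Assume from now on that $e(\mu)>1$.

Fix $x\in K$. Differentiating $e$ from $\mu$ toward the point mass at $x$ gives

$$\sum_jc_j\langle x^{\otimes j},R_jx^{\otimes j}\rangle\ge e(\mu).$$

For some $j$, the $j$-th term is at least $2^{-j}e(\mu)$. We also have $c_j\|R_j\|_F^2\le e(\mu)$. The unit-trace matrix $\Sigma=R_j^2/\|R_j\|_F^2$ therefore satisfies

$$\langle x^{\otimes j},\Sigma^{1/2}x^{\otimes j}\rangle^2\ge\frac{e(\mu)}{4^jc_j}\ge\Big(\frac{j}{8em}\Big)^j. \tag{F.1}$$

**The liftings.** We carry out the following construction for each $j\le\ell$. Put $\Sigma_j=R_j^2/\|R_j\|_F^2$ and $\Sigma_{i-1}=\operatorname{Tr}_2\Sigma_i$, so that $\Sigma_0=1$. Let $P_{i,u}$ be the spectral projector of $\Sigma_i$ for the interval $(2^{-u-1},2^{-u}]$, where $u\ge0$ is an integer. For nonzero projectors $P_{i,u}$ and $P_{i-1,v}$, define

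$$B_k^{iuv}=P_{i-1,v}(I\otimes e_k^\top)P_{i,u},\qquad\tau_0=2^{u-v+1}.$$

Since $P_{i,u}\preceq2^{u+1}\Sigma_i$, this family satisfies (II.2) with $\tau_0$ in place of $\tau$. If $\tau_0\ge1$, it is a lifting. If $\tau_0<1$, transposing it and dividing by $\sqrt{\tau_0}$ gives a lifting with $\tau=1/\tau_0$.

In either case, the resulting lifting $B$ has the *score*

$$\frac{\|B(x)\|^4}{\tau}=\frac{\|B^{iuv}(x)\|^4}{\tau_0}\le2^{-|u-v+1|}. \tag{F.2}$$

For each $j$ there are at most $jN^{2j}$ such liftings, each with $n\le N^j$.

**Some score is large.** Take $j$ as in (F.1), and suppose that all its scores at $x$ are at most $\gamma\le1$. Set

$$M_i=\sum_u2^{-u/4}\|P_{i,u}x^{\otimes i}\|,\qquad M_0=1.$$

The range of $\Sigma_i$ lies in $\operatorname{range}(\Sigma_{i-1})\otimes\mathbb R^N$. Hence

$$P_{i,u}x^{\otimes i}=\sum_vB^{iuv}(x)^\top P_{i-1,v}x^{\otimes(i-1)}.$$

The triangle inequality and (F.2) give

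$$M_i\le M_{i-1}\sum_{w\in\mathbb Z}\big(2\min\{\gamma,2^{-|w|}\}\big)^{1/4}\le C\gamma^{1/4}\log(2/\gamma)\,M_{i-1}.$$

The left side of (F.1) is thus at most $M_j^4\le(C\gamma\log^4(2/\gamma))^j$. This contradicts (F.1) when

$$\gamma=\gamma_j\triangleq\frac{c_0\,j}{m\log^4(em)}$$

and $c_0$ is a sufficiently small absolute constant. So one of the liftings has gain at least $\sqrt{\gamma_j\tau}$ at $x$.

**The test.** Discard the liftings with $\gamma_j\tau>1$, which cannot have such a gain. Declare that a signal is present if some remaining lifting satisfies

$$\|T\|\ge\frac\theta2\sqrt{\gamma_j\tau}.$$

Apply the deviation bound of Section A with $m'$ samples and $q=\lceil5j\log(2N)\rceil$. For the stated $m'$, it gives

$$\|T-\mathbb ET\|<\frac\theta2\sqrt{\gamma_j\tau}$$

for all remaining liftings at once. The failure probability is at most $\sum_jjN^{2j}(2N)^{-5j}\le1/N$.

Under $\mathbb Q$, every mean $\mathbb ET$ vanishes. Under the signal $x$, at least one has norm at least $\theta\sqrt{\gamma_j\tau}$. This proves (ii). □
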